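# Power Prediction for Sum and Rank Tests under Arbitrary Distributions: A Resampling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot study measures each of $n$ independent units, such as genes, on $m$ replicates per group. A follow-up study will use $N=am$ replicates, with $a>1$. Sarkar (2010) showed that, for exactly Gaussian scores, the expected fraction of rejections in the follow-up can be predicted with mean squared error $n^{-1/a}$, up to logarithms. We let every unit have its own arbitrary distributions, with i.i.d. replicates in a fixed number of equal groups. Put
$$I(x)=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\},$$
let $x$ solve $2mI(x)=\log\min(n,4^m)$, and let $\psi=\exp\{-2NI(x/a)\}$.

One signed resampling scheme has mean squared error at most $N^C\psi$, uniformly over thresholds, for every statistic that is a sum of functions of the observations and their ranks. For the mean, sign, Wilcoxon and Mann–Whitney statistics, no predictor improves on $N^{-C}\psi$, even when the data are coin tosses. The same two bounds hold for the one-sample $t$ statistic when the error is integrated over a bounded range of thresholds. For fixed $a$ and $m\to\infty$ with $\log m=o(\log n)$, this determines the exact minimax exponent. It equals the Gaussian exponent $1/a$ precisely when $m/\log n\to\infty$.

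# Chapter 1. Introduction

In a large multiple testing study, the number of hypotheses is fixed by the technology, but the number of replicates is chosen by the experimenter. A pilot with few replicates says little about any one hypothesis. Across thousands of hypotheses, it can say a good deal about what a larger study would find.

## 1.1 Motivation

Sarkar (2010) made this precise for scores $X_j\sim N(\mu_j,1)$. Multiplying the sample size by $a$ turns $\mu_j$ into $\sqrt a\,\mu_j$, and Fourier deconvolution then predicts the *positive rate*, the expected fraction of rejected hypotheses.

The Gaussian model is justified there by the central limit theorem. Deconvolution, however, uses fine features of the noise that the central limit theorem does not preserve. Even for sub-Gaussian noise of known variance, every predictor based on $z$-scores has worst-case error of order at least $1/m$, however large $n$ is (Proposition 4.4.1). With heavy tails or rare events, there may be no normal approximation at all.

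## 1.2 The problem in detail

Suppose that we keep the raw replicates and assume nothing about their distributions. *How accurately can the positive rate of the larger study be predicted, and does the answer depend on the test?*

The power of a test on $N$ replicates is a polynomial of degree $N$ in the unknown distribution. A pilot estimates without bias only polynomials of degree at most $m$. We therefore need a low-degree approximation that is uniform over all distributions and has an estimator of controlled variance. For some tests none exists (Proposition 4.4.2).

## 1.3 Summary of results

Throughout, $n\ge2$, $N>m\ge1$, $a=N/m$ and $n_*=\min(n,4^m)$. With $I$ as in the abstract, define $x\in(0,1]$, $\theta$ and $\psi$ by
$$2mI(x)=\log n_*,\qquad \theta=\frac{aI(x/a)}{I(x)},\qquad \psi=e^{-2NI(x/a)}=n_*^{-\theta}.\tag{1.3.1}$$
Under the independence assumptions of §3.1, we prove the following.

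1. One explicit predictor has risk at most $N^C\psi$ for every *rank-additive* statistic, uniformly over thresholds (Theorem 4.1.1). This class contains sums, L-statistics and linear rank statistics.
2. The risk is at least $N^{-C}\psi$ for every statistic that can count the heads in $N$ coin tosses (Theorem 4.2.1). The mean, sign, Wilcoxon and Mann–Whitney tests therefore share one minimax rate, up to powers of $N$.
3. The one-sample $t$ test has this rate in integrated squared error (Theorem 4.3.1).
4. For sums, if $m\ge\log^2n$, the Gaussian rate $n^{-1/a}$ is attained up to a power of $a\log n$, with no moment assumptions (Theorem 5.2.1).

Chapter 2 reviews earlier work, and Chapter 3 describes the model and the predictor. Chapter 4 states the main results, Chapter 5 gives two applications, and Chapter 6 lists what remains open. Most proofs are in the appendix.

# Chapter 2. Review

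## 2.1 Power prediction

Sarkar (2010) gives the upper bound $Cn^{-1/a}/\log^2n$ in the Gaussian model, a lower bound of the same polynomial order, and a version integrated over thresholds. Efron (2007) projects a histogram of $z$-values to a larger sample size. Faridani (2024) develops a deconvolution estimator that allows for publication bias; its theory assumes Gaussian scores, and departures from normality are examined by simulation. Brennan, Vinayak and Jamieson (2020) bound the number of large effects when the parametric family is known.

Model-free power calculations commonly resample the pilot up to the larger size (Kleinman and Huang, 2014; Karas and Crainiceanu, 2021). With weak signals, this treats the sampling error of the pilot as signal.

## 2.2 Extrapolation in discrete models

Prediction beyond the observed sample size goes back to Good and Toulmin (1956); see also Orlitsky, Suresh and Wu (2016). Polyanskiy and Wu (2019) show by duality that averages of a kernel are rate optimal in many such problems, and they evaluate rates by complex analysis. Our lower bound is in that tradition.

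Populations of coins are studied by Tian, Kong and Valiant (2017) and Vinayak et al. (2019). The latter bound the Bernstein coefficients of Chebyshev polynomials, which is the closest precedent for our Lemma 4.1.1. Truncating an orthogonal expansion of a high power is also the method of Newman and Rivlin (1976). In these works the unknown parameter of a unit is one number. Here it is an arbitrary distribution, and the main point is that this costs nothing in the exponent.

Two further ideas are borrowed. Lemma 4.1.3 uses the classical bound on the weights of a threshold function (Muroga, Toda and Takasu, 1961). Lemma 4.3.1 uses a sector decomposition of the kind in Seeger, Sogge and Stein (1991).

# Chapter 3. Methodology

## 3.1 Model and future sample

There are $d$ groups, where $d=1$ for one-sample or paired data and $d=2$ for patients and controls. Observations lie in a standard Borel space. Unit $j$ has a vector of distributions $P_j=(P_j^1,\dots,P_j^d)$. The $P_j$ are drawn independently from an arbitrary unknown law $\Pi$.

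Given $P_j$, the pilot data $X_j$ consist of $m$ draws from each $P_j^\gamma$, and the future sample consists of $N$ fresh draws from each. All draws are conditionally independent.

The letter $C$ denotes constants depending only on $d$, unless stated otherwise. Since $N\ge2$, constant factors are absorbed into $N^C$.

## 3.2 Test statistics and positive rate

Attach to each observation its group label, and fix any Borel total order on labelled observations. Sort the future sample as $Z_{(1)}\le\dots\le Z_{(dN)}$. Let $R_i\in\{0,\dots,N\}^d$ count the members of each group among the first $i$ points. A statistic is **rank-additive** if
$$T=\sum_{i=1}^{dN}g(Z_{(i)},R_i)\tag{3.2.1}$$
for some real Borel function $g$, which may depend on $N$. For $d=1$ this reads $T=\sum_i g_i(Z_{(i)})$.

With ties resolved by the chosen order, the class includes:

- sums of scores, and hence the mean, sign and simple likelihood ratio statistics;
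- quantiles, trimmed means, and their differences between groups;
- the Wilcoxon signed-rank statistic, obtained by ordering by absolute value;
- the Mann–Whitney statistic and the numerator of the log-rank statistic;
- the Cramér–von Mises statistic.

A test that rejects when $\max_i g(Z_{(i)},R_i)>t$, such as the Kolmogorov–Smirnov test, is covered at each fixed $t$ by summing the indicators of $g>t$.

The positive rate and its minimax risk are
$$PR(t)=\int P(T>t)\,d\Pi(P),\qquad 
\mathcal R(T)=\inf_{\widehat{PR}}\ \sup_\Pi\ E\sup_{t\in\mathbb R}\big(\widehat{PR}(t)-PR(t)\big)^2 .$$

## 3.3 A resampling approach for estimation

Let $h$ be a bounded Borel function of the sorted future sample. An *$M$-configuration* is a list $z_1\le\dots\le z_{dM}$ with $M$ points from each group, repetitions allowed. Write $\gamma(i)$ for the group of $z_i$. A *count vector* $c$ assigns nonnegative integers to these points, with sum $N$ in each group. The resample $z^c$ contains $c_i$ copies of $z_i$.

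For $l\in\{1,\dots,\min(M,N)\}^d$, let $\widehat G_l$ be the average of $h(z^c)$ over count vectors having exactly $l_\gamma$ nonzero entries in group $\gamma$.

If the configuration is sampled from $P$, then $G_l(P)=E\widehat G_l$ does not depend on $M$. Indeed, it is the mean of $h$ when $l_\gamma$ independent draws from $P^\gamma$ receive uniformly chosen positive multiplicities with sum $N$. Our target is $G_{(N,\dots,N)}(P)=E_Ph$, while the pilot reaches only $l_\gamma\le m$. We extrapolate in $l$.

For integers $1\le k\le l$, put
$$\lambda_k(l)=\frac{(l!)^2}{(l-k)!\,(l+k)!},\qquad \alpha_{l,k}=\frac{2k}{l}\lambda_k(l).$$
For vectors, take products over coordinates, reading a scalar $N$, $M$ or $m$ as a constant vector. Define $\widehat\Phi_k$ by the triangular system
$$\widehat G_l=\sum_{k\le l}\alpha_{l,k}\widehat\Phi_k.\tag{3.3.1}$$
For example, when $d=1$ we have $\widehat\Phi_1=\widehat G_1$ and $\widehat\Phi_2=3\widehat G_2-2\widehat G_1$. The mean $\Phi_k(P)=E\widehat\Phi_k$ is also independent of $M$, and
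$$E_Ph=\sum_{k\in\{1,\dots,N\}^d}\alpha_{N,k}\Phi_k(P).\tag{3.3.2}$$

We truncate this series. With $\widehat\Phi_k$ computed from the pilot data of one unit, set
$$K_h=\sum_{k\in\mathcal K}\alpha_{N,k}\widehat\Phi_k,\qquad 
\mathcal K=\Big\{k\in\{1,\dots,m\}^d:\ \sum_\gamma 2mI(k_\gamma/m)\le\log n_*\Big\}.$$
The predictor is
$$\widehat{PR}(t)=\frac1{n_*}\sum_{j=1}^{n_*}K_{h_t}(X_j),\qquad h_t=1\{T>t\}.\tag{3.3.3}$$
It runs the test on resamples and combines the outcomes with signed weights. The weights depend only on $(n,m,N,d)$ and on how many pilot replicates the resample uses in each group.

# Chapter 4. Main Results

## 4.1 Estimating the positive rate

For a count vector $c$, let $s_i(c)\in\{0,\dots,N\}^d$ be the totals of $c_1,\dots,c_i$ by group. Call a function of $c$ *elementary* if it has the form
$$\prod_{i=1}^{dM}w_i(s_i(c)),\qquad |w_i|\equiv1 .$$
On a given configuration, consider all representations of $c\mapsto h(z^c)$ as an integral of elementary functions against a complex measure. Take the infimum of the total variation of that measure, and let $\|h\|_M$ be the supremum of this quantity over $M$-configurations.

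The upper bounds rest on the following deterministic inequality.

**Lemma 4.1.1.** *For every $M\ge1$, every $M$-configuration and every $k\in\{1,\dots,\min(M,N)\}^d$,*
$$|\alpha_{N,k}\widehat\Phi_k|\le (M+N)^C\,\|h\|_M\,\sqrt{\lambda_k(N)/\lambda_k(M)} .$$

We use it twice. The choice $M=m$ controls the variance. The choice $M=N^2$, applied to a hypothetical larger sample, controls the bias.

**Lemma 4.1.2.** *Let $\|h\|=\max(\|h\|_m,\|h\|_{N^2})$. Then*
$$\sup_P|E_PK_h-E_Ph|\le N^C\|h\|\sqrt\psi,\qquad \sup|K_h|\le N^C\|h\|\sqrt{n_*\psi}.$$

**Lemma 4.1.3.** *If $T$ is rank-additive, then $\|1\{T>t\}\|_M\le(M+N)^C$ for all $t$ and $M$.*

**Theorem 4.1.1.** *For every rank-additive statistic $T$ and every $\Pi$, the predictor (3.3.3) satisfies*
$$E\sup_t\big(\widehat{PR}(t)-PR(t)\big)^2\le N^C\psi .$$
*The constant $C$ depends only on $d$.*

The distributions may have atoms and need not have moments, and $g$ need not be bounded or continuous.

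## 4.2 Lower bound for the minimax rate

Say that $T$ **counts heads** if there are two values $y,y'$, and constant samples in groups $2,\dots,d$, with the following property. When group 1 consists of $J$ copies of $y$ and $N-J$ copies of $y'$, the statistic $T$ is a one-to-one function of $J$.

The mean, difference of means, sign, signed-rank and Mann–Whitney statistics all count heads. In each case take $y=1$, $y'=-2$, and put the other group, if any, at $0$.

**Theorem 4.2.1.** *If $T$ counts heads, then $\mathcal R(T)\ge N^{-C}\psi$. The bound holds even if group 1 is known to be supported on $\{y,y'\}$ and the other groups are known constants.*

For a rank-additive statistic that counts heads, two-point distributions are thus least favorable, up to powers of $N$. Combining the two theorems gives three regimes.

**Corollary 4.2.1.** *Let $T$ be rank-additive and count heads for each $N$. Fix $a>1$, and let $m\to\infty$ with $\log m=o(\log n)$ and $(\log n)/(2m)\to\kappa\in[0,\infty]$.*

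1. *If $\kappa=0$, then $\mathcal R(T)=n^{-1/a+o(1)}$.*
2. *If $0<\kappa<\log2$ and $I(x_\kappa)=\kappa$, then $\mathcal R(T)=n^{-aI(x_\kappa/a)/\kappa+o(1)}$, and $aI(x_\kappa/a)/\kappa<1/a$.*
3. *If $\kappa\ge\log 2$, then $\mathcal R(T)=\exp\{-(2aI(1/a)+o(1))m\}$.*

*Proof.* Here $\log N=o(\log n_*)$, so $\mathcal R(T)=n_*^{-\theta+o(1)}$. The expansion
$$I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\tag{4.2.1}$$
shows that $\theta<1/a$ for $x>0$, and that $\theta\to1/a$ as $x\to0$. ∎

When the sample is to be doubled, the exponent falls from $1/2$ to about $0.377$ as $n$ grows to $4^m$. Beyond that point the risk stays at $(16/27)^m$, up to powers of $m$.

## 4.3 Estimating the positive rate of the $t$ test

Let $d=1$ with real observations. Write $S$ and $Q$ for the sum and the sum of squares of the future sample. Put $U=S^2/Q$, with $U=0$ when $Q=0$. The squared Student statistic is $(N-1)U/(N-U)$, so the two-sided $t$ test rejects when $U>\tau$. Write $PR(\tau)$ for its positive rate. A different norm bound takes the place of Lemma 4.1.3.

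**Lemma 4.3.1.** *For $\rho\in C_c^\infty(\mathbb R)$ and $\xi\in\mathbb R$,*
$$\|\rho(U)e^{i\xi U}\|_M\le C_\rho\, M\log N\,(1+|\xi|)^{1/2}.$$

**Theorem 4.3.1.** *Fix $\tau_0\ge1$. There is $C=C(\tau_0)$ such that*
$$N^{-C}\psi\ \le\ \inf_{\widehat{PR}}\ \sup_\Pi\ E\int_0^{\tau_0}\big(\widehat{PR}(\tau)-PR(\tau)\big)^2d\tau\ \le\ N^C\psi .$$

## 4.4 Two limitations

The replicates cannot be replaced by $z$-scores, and some structure in the test is necessary.

**Proposition 4.4.1.** *Let $d=1$ and $T=S$, and fix $a>1$. For all large $m$ and every $n$, any predictor using only the pilot sums has maximum risk at least $c_a/m^2$, where $c_a>0$. This holds even if every $P_j$ is a translate of one of two fixed sub-Gaussian laws of variance one.*

**Proposition 4.4.2.** *For all $N>m$ and $\epsilon>0$, there is a test on $N$ real observations whose positive rate has minimax squared error at least $1/4-\epsilon$ for every $n$.*

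# Chapter 5. Applications

## 5.1 Choosing the number of replicates

For each $N\in(m,N_0]$, choose a rank-additive statistic and a threshold, with positive rate $PR_N$. Given a goal $p$ and a margin $\delta>0$, let $\widehat N$ be the smallest such $N$ with $\widehat{PR}_N\ge p+\delta$, or $\infty$ if there is none. Let $\psi_0$ be (1.3.1) evaluated at $N_0$.

**Corollary 5.1.1.** *With probability at least $1-N_0^C\psi_0/\delta^2$, both of the following hold:*

- *if $\widehat N<\infty$, then $PR_{\widehat N}\ge p$;*
- *$\widehat N\le N$ for every $N\in(m,N_0]$ with $PR_N\ge p+2\delta$.*

*Proof.* Since $I(y)/y$ is increasing, $\psi$ increases with $N$. By Theorem 4.1.1, Markov's inequality and a union bound, all the predictions are within $\delta$ of their targets with the stated probability. ∎

## 5.2 Large pilots

For sums, grouping the replicates into blocks removes the power of $m$ from the upper bound.

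**Theorem 5.2.1.** *Let $d=1$, $T=S$, $n\ge3$ and $m\ge\log^2n$. Then*
$$\mathcal R(T)\le C(a\log n)^C\,n^{-1/a}.$$

This also covers the difference of two group means, by pairing the replicates.

# Chapter 6. Conclusion and Future Work

For the mean, sign, Wilcoxon and Mann–Whitney tests, predicting the positive rate under arbitrary distributions is as hard as predicting it for coins, up to powers of $N$. The same resampling weights attain this rate for all of them.

Several questions remain. We have not optimized the power of $N$, and we make no claim about numerical accuracy at small sample sizes. Direct evaluation of the kernel may use up to $4^{dN}$ resamples. Theorem 4.3.1 does not give the rate for the $t$ test at a single threshold, and it does not cover the two-sample $t$ test. Dependence between units is not treated.

# Appendix A. Proofs

We use the standard entropy bounds
$$\frac{2^qe^{-qI(k/q)}}{q+1}\le\binom{q}{(q+k)/2}\le2^qe^{-qI(k/q)}.\tag{A.0.1}$$
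Since $\lambda_k(l)=\binom{2l}{l+k}/\binom{2l}{l}$, it is within a factor $2l+1$ of $e^{-2lI(k/l)}$.

## A.1 Proof of Lemma 4.1.1

By linearity, we may assume that $h(z^c)=\prod_iw_i(s_i(c))$ is elementary.

**Step 1: a product of contractions.** For $0<r<1$, define a lower triangular matrix indexed by $\{0,\dots,N\}$:
$$B_r(s,s)=-r,\qquad B_r(s,s')=(1-r^2)r^{s-s'-1}\quad(s>s').$$
It represents multiplication of a polynomial by $(\zeta-r)/(1-r\zeta)$, followed by truncation at degree $N$. This multiplier has modulus one on the unit circle, so $\|B_r\|\le1$ by Parseval's identity. Summing over subdiagonals gives $\|B_r+r\,\mathrm{Id}\|\le N(1-r^2)$.

Fix $v\in(0,1)^d$ and work on $\ell^2(\{0,\dots,N\}^d)$, with standard basis $(e_s)$. Let $B^{(i)}$ apply $B_r$, with $r=\sqrt{v_{\gamma(i)}}$, to coordinate $\gamma(i)$. Let $W_i$ be multiplication by $w_i$. Put
$$A(v)=e_{(N,\dots,N)}^{\top}\,W_{dM}B^{(dM)}\cdots W_1B^{(1)}\,e_{(0,\dots,0)}.$$

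If the $M$ factors $B^{(i)}$ belonging to group $\gamma$ are replaced by $-\sqrt{v_\gamma}\,\mathrm{Id}$, this expression vanishes, because coordinate $\gamma$ never leaves $0$. All factors are contractions, so replacing them one at a time shows that $|A(v)|\le MN(1-v_\gamma)$. Taking the geometric mean over $\gamma$ gives
$$\int_{(0,1)^d}|A(v)|^2\prod_\gamma\frac{dv_\gamma}{1-v_\gamma}\le(MN)^2(d/2)^d.\tag{A.1.1}$$

**Step 2: expansion over paths.** The paths in the matrix product are exactly the sequences $(s_i(c))_i$. A group with $l$ nonzero counts contributes the weight $(-r)^{M-l}(1-r^2)^lr^{N-l}$, and it has $\binom Ml\binom{N-1}{l-1}$ such assignments of counts. Hence
$$A(v)=(-1)^{dM}\sum_l\widehat G_l\prod_\gamma f_{l_\gamma}(v_\gamma),\qquad 
f_l(u)=\binom Ml\binom{N-1}{l-1}u^{(M+N)/2-l}(u-1)^l.$$
Substituting (3.3.1), we obtain
$$A(v)=(-1)^{dM}\sum_k\widehat\Phi_k\prod_\gamma F_{k_\gamma}(v_\gamma),\qquad F_k=\sum_{l=k}^{\min(M,N)}\alpha_{l,k}f_l.\tag{A.1.2}$$

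**Step 3: orthogonality.** For scalar $k$, put $\beta=|M-N|$ and $j=\min(M,N)-k$. Writing $l=k+i$ gives
$$F_k(u)=2k\,M!\,(N-1)!\,(u-1)^ku^{\beta/2}\sum_{i=0}^j\frac{(u-1)^iu^{j-i}}{i!\,(2k+i)!\,(j-i)!\,(j+\beta-i)!}.$$
By the explicit formula for Jacobi polynomials (Szegő, 1975, (4.3.2)),
$$F_k(u)=\frac{2k\,M!\,(N-1)!}{(j+2k)!\,(j+\beta)!}\,(u-1)^ku^{\beta/2}P_j^{(2k,\beta)}(2u-1).$$

On $[0,1]$, the polynomial $P_j^{(2k,\beta)}(2u-1)$ is orthogonal to all polynomials of lower degree for the weight $(1-u)^{2k}u^\beta$. Its squared norm for that weight is
$$\frac{(j+2k)!\,(j+\beta)!}{(2j+2k+\beta+1)\,j!\,(j+2k+\beta)!}$$
(Szegő, 1975, (4.3.3)).

For $k'>k$, the function $F_kF_{k'}/(1-u)$ is the product of this weight, this Jacobi polynomial, and a polynomial of degree
$$(k'-k-1)+(j+k-k')=j-1.$$
Thus the $F_k$ are orthogonal for the measure $du/(1-u)$. The norm formula also gives
$$\int_0^1\frac{F_k^2\,du}{1-u}\ \ge\ \int_0^1F_k^2\,du=\frac{4k^2\lambda_k(M)\lambda_k(N)}{N^2(M+N+1)}=\frac{\alpha_{N,k}^2\,\lambda_k(M)}{(M+N+1)\,\lambda_k(N)}.$$
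Inserting (A.1.2) into (A.1.1), we conclude that
$$\sum_k|\alpha_{N,k}\widehat\Phi_k|^2\,\frac{\lambda_k(M)}{\lambda_k(N)}\le(MN)^2(d/2)^d(M+N+1)^d.\qquad∎$$

## A.2 Proof of Lemma 4.1.2

By (4.2.1), the ratio $I(y/a)/I(y)$ is the mean of $a^{-2j}$ under weights proportional to $y^{2j}/(2j(2j-1))$. These weights have a monotone likelihood ratio in $y$, so the ratio decreases in $y$. Therefore
$$2NI(k/N)\ge\theta\cdot2mI(k/m)\qquad(0\le k\le xm).\tag{A.2.1}$$

*The kernel.* If $k\in\mathcal K$, then every $k_\gamma\le xm$. By (A.0.1), (A.2.1) and $\theta<1$,
$$\lambda_k(N)/\lambda_k(m)\le N^Cn_*^{1-\theta}=N^Cn_*\psi.$$
Apply Lemma 4.1.1 with $M=m$ and sum over $\mathcal K$.

*The bias.* Let $k\in\{1,\dots,N\}^d\setminus\mathcal K$. We claim that
$$\sum_\gamma2NI(k_\gamma/N)\ge\log(1/\psi).$$
If some $k_\gamma>xm$, that coordinate alone suffices. Otherwise $\sum_\gamma 2mI(k_\gamma/m)>\log n_*$, and (A.2.1) applies. Hence $\lambda_k(N)\le N^C\psi$.

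Now take $M=N^2$. For scalar $k\le N$,
$$\log\frac1{\lambda_k(M)}=\sum_{i=1}^k\log\frac{M+i}{M-i+1}\le\frac{N^2}{N^2-N+1}\le2.$$
Apply Lemma 4.1.1 to an $M$-configuration sampled from $P$, and take expectations. For $k\notin\mathcal K$ this gives $|\alpha_{N,k}\Phi_k(P)|\le N^C\|h\|\sqrt\psi$. By (3.3.2), the bias is a sum of at most $N^d$ such terms. ∎

## A.3 Proof of Lemma 4.1.3

Fix a configuration. The copies of $z_i$ are consecutive in $z^c$. Along them the rank vector moves from $s_{i-1}$ to $s_i$, and only its coordinate $\gamma(i)$ changes. Their contribution to $T$ is therefore $V_i(s_i)-V_i(s_{i-1})$, where
$$V_i(s)=\sum_{q=1}^{s(\gamma(i))}g\big(z_i,\ s\text{ with coordinate }\gamma(i)\text{ replaced by }q\big),$$
and $s(\gamma)$ denotes coordinate $\gamma$ of $s$.

Let $D=dM(N+1)^d$, and let $\pi(c)\in\{0,1\}^D$ be the indicator vector of the pairs $(i,s_i(c))$. It has exactly $dM$ ones. We have shown that $T(z^c)-t=\langle b,\pi(c)\rangle$ for some $b\in\mathbb R^D$.

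Consider the finite system of inequalities in $b'$ given by
$$\langle b',\pi(c)\rangle\ge1\ \text{ if }T(z^c)>t,\qquad \langle b',\pi(c)\rangle\le-1\ \text{ otherwise}.$$
It is feasible: take a large multiple of $b-\epsilon\mathbf 1$ with $\epsilon>0$ small. A minimal face of a nonempty polyhedron is the affine space on which a subsystem of its constraints holds with equality. We can therefore find a feasible $b'$ by setting some coordinates to zero and solving a nonsingular square system with entries $0,1$ and right side $\pm1$. By Cramer's rule, its coordinates are at most $D!$ in absolute value. Thus $1\le|\langle b',\pi(c)\rangle|\le D\cdot D!$ for all $c$.

Fix $\chi\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}u)=1$ for $u>0$. Then
$$1\{T(z^c)>t\}=\sum_{j=0}^{\lceil\log_2(D\cdot D!)\rceil}\chi\big(2^{-j}\langle b',\pi(c)\rangle\big).$$
Each function $c\mapsto e^{i\omega\langle b',\pi(c)\rangle}$ is elementary. By Fourier inversion, each summand therefore has norm at most a constant depending only on $\chi$. There are $O(D\log D)$ summands. ∎

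## A.4 Proof of Theorem 4.1.1

By Lemmas 4.1.2 and 4.1.3, the squared bias is at most $N^C\psi$, uniformly in $t$, and $|K_{h_t}|^2\le N^Cn_*\psi$.

Each unit has at most $4^{dN}$ count vectors. For fixed data, the vector $(K_{h_t}(X_j))_{j\le n_*}$ therefore takes at most $n_*4^{dN}+1$ values as $t$ varies. Symmetrization and the maximal inequality for sub-Gaussian variables give
$$E\sup_t\big(\widehat{PR}(t)-E\widehat{PR}(t)\big)^2\le N^Cn_*\psi\,\frac{\log(2n_*4^{dN}+2)}{n_*}.$$
Since $n_*\le4^m$, the logarithm is at most $CN$. ∎

## A.5 Proof of Theorem 4.2.1

Let a replicate in group 1 equal $y$ with probability $p$ and $y'$ otherwise. Keep the other groups constant, and write $L_p$ for the law of the pilot data of one unit. Put $p(\varphi)=\sin^2(\varphi/2)$. All integrals in $\varphi$ below are averages over $[0,2\pi]$.

Choose $k\in\{\lceil xm\rceil+1,\lceil xm\rceil+2\}$ with the parity of $N$. Since $\lceil xm\rceil+1\le N$, we have $k\le N$.

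**Step 1: the pilots are close.** Let $\Delta=\int\cos(k\varphi)L_{p(\varphi)}\,d\varphi$. We claim that, for some prior $\widetilde\Pi$ on $[0,1]$,
$$|\Delta|\le n^{-1/2}\widetilde L\quad\text{pointwise},\qquad\text{where }\widetilde L=\int L_p\,d\widetilde\Pi(p).\tag{A.5.1}$$

Each probability under $L_{p(\varphi)}$ is a trigonometric polynomial of degree at most $m$. If $k>m$, then $\Delta=0$ and any $\widetilde\Pi$ will do.

Otherwise $x<1$, so $n_*=n$. Put $\eta=\operatorname{artanh}x$, and note that
$$|p(\varphi+i\eta)|+|1-p(\varphi+i\eta)|=\cosh\eta.$$
Let $\widetilde\Pi$ be the law of $|p(\varphi+i\eta)|/\cosh\eta$ for uniform $\varphi$. Shifting the contour by $i\eta$ in $\int e^{ik\varphi}L_{p(\varphi)}\,d\varphi$ gives
$$|\Delta|\le e^{-k\eta}(\cosh\eta)^m\,\widetilde L\le e^{-mI(x)}\widetilde L=n^{-1/2}\widetilde L.$$
Here we used $k\ge xm$ and $x\eta-\log\cosh\eta=I(x)$. This proves (A.5.1).

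Define priors $\Pi_\pm$ as follows. With probability $1/2$, draw $p$ from $\widetilde\Pi$. Otherwise take $p=p(\varphi)$, where $\varphi$ has density $1\pm\frac12\cos k\varphi$ relative to the uniform law.

The two pilot laws differ by $\Delta/2$, and each is at least $\widetilde L/2$. Their squared Hellinger distance is thus at most $\sum(\Delta/2)^2/(2\widetilde L)\le1/(8n)$. The total variation distance between their $n$-fold products is then below $1/2$. By Le Cam's two-point argument, the maximum risk is at least one eighth of the squared distance between the two targets.

**Step 2: the future samples differ.** Let $\nu=\lfloor N/2\rfloor$. Use $p(1-p)=\frac14\sin^2\varphi$ and
$$\sin^{2\nu}\varphi=4^{-\nu}\sum_j(-1)^j\binom{2\nu}{\nu+j}e^{2ij\varphi}.$$
For odd $N$, multiply also by $1-p=(1+\cos\varphi)/2$. We obtain
$$\Big|\int\cos(k\varphi)\binom N\nu p^\nu(1-p)^{N-\nu}d\varphi\Big|=\frac{\epsilon_N}{4^{N}}\binom N\nu\binom N{(N+k)/2},$$
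where $\epsilon_N=1$ for even $N$ and $\epsilon_N=k/N$ for odd $N$. By (A.0.1), this is at least $N^{-C}e^{-NI(k/N)}$.

Let $\delta=k/N-x/a$, so that $0<\delta\le\min(1,3/N)$. By convexity,
$$I(k/N)-I(x/a)\le I(1)-I(1-\delta)\le\tfrac\delta2\log(2e/\delta)\le C(\log N)/N.$$
Hence the probabilities of $\{J=\nu\}$ under $\Pi_+$ and $\Pi_-$ differ by at least $N^{-C}\sqrt\psi$.

Since $T$ counts heads, $1\{J=\nu\}=1\{T>t_1\}-1\{T>t_2\}$ for suitable $t_1,t_2$. At one of these thresholds, the positive rates differ by at least half that amount. ∎

## A.6 Proof of Lemma 4.3.1

On a configuration $y_1,\dots,y_M$, both $S$ and $Q$ are linear in $(s_i(c))_i$. So $e^{i(\omega S+\omega'Q)}$ is elementary for all real $\omega,\omega'$.

If $Q>0$, then $Q\in[y_i^2,Ny_i^2]$ for some $i$. Hence $1\{Q>0\}$ is a sum of at most $CM\log N$ terms $\chi(2^{-j}Q)$, with $\chi$ as in §A.3. It follows that $1\{Q=0\}$ has norm at most $CM\log N$.

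The statistic $U$ is unchanged by $(S,Q)\mapsto(2^{-j/2}S,2^{-j}Q)$. It therefore suffices to prove that
$$f(s,q)=\chi(q)\rho(s^2/q)e^{i\xi s^2/q}$$
satisfies $\|\widehat f\|_{L^1(\mathbb R^2)}\le C_\rho/\delta$, where $\delta=(1+|\xi|)^{-1/2}$.

Choose $\sigma\in C_c^\infty(\mathbb R)$ whose integer translates sum to one. Split $f$ into pieces $f\cdot\sigma((s/q-b)/\delta)$ with $b\in\delta\mathbb Z$. At most $C_\rho/\delta$ pieces are nonzero, and these have $|b|\le C_\rho$. After the linear substitution $s=bq+\delta u$, a piece becomes
$$e^{i\xi(b^2q+2b\delta u)}\cdot\chi(q)\,\sigma(u/q)\,\rho\big((bq+\delta u)^2/q\big)\,e^{i\xi\delta^2u^2/q}.$$

The first factor is a modulation. Since $|\xi|\delta^2\le1$, the remaining product has uniformly bounded support and uniformly bounded derivatives up to order four. Its Fourier transform thus has $L^1$ norm at most $C_\rho$. Modulations and invertible linear substitutions preserve this norm, so summing the pieces completes the proof. ∎

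## A.7 Proof of Theorem 4.3.1

*Upper bound.* Let $\Lambda=\tau_0+1$. Choose $\rho\in C_c^\infty((-1,\Lambda))$ with $0\le\rho\le1$ and $\rho=1$ on $[0,\tau_0]$. The function $H(\tau)=E[\rho(U)1\{U\le\tau\}]$ equals $1-PR(\tau)$ on $[0,\tau_0]$. Its Fourier coefficients on $[0,\Lambda]$ are $Eh^{(j)}$, where
$$h^{(0)}=\rho(U)(1-U/\Lambda),\qquad h^{(j)}=\rho(U)\,\frac{e^{-2\pi ijU/\Lambda}-1}{2\pi ij}\quad(j\ne0).$$

By Lemma 4.3.1, $\|h^{(j)}\|\le N^C(1+|j|)^{-1/2}$. For $|j|\le n_*$, estimate $Eh^{(j)}$ by averaging $K_{h^{(j)}}$ over $n_*$ units. Estimate the other coefficients by zero. By Lemma 4.1.2 and Parseval's identity, the integrated risk is at most
$$N^C\psi\sum_{|j|\le n_*}\frac1{1+|j|}+\frac C{n_*}.$$
The sum is at most $Cm$, and $1/n_*\le\psi$.

*Lower bound.* Use the priors of §A.5 with $y=N-\nu$ and $y'=-\nu$. Then $S=N(J-\nu)$ and $0<Q\le N^3$. For $0\le\tau<1/N$, the event $\{U\le\tau\}$ is therefore $\{J=\nu\}$. The two positive rates differ by at least $N^{-C}\sqrt\psi$ throughout this interval. ∎

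## A.8 Proofs of Propositions 4.4.1 and 4.4.2

*Proposition 4.4.1.* Write a replicate as $\mu/\sqrt m$ plus noise. Let $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be independent random signs, let $\zeta$ be an independent standard normal variable, and put $V=(2m)^{-1/2}\sum_{i\le m}\varepsilon_i$. Consider two populations:

- under $\Pi_0$, the effect $\mu$ has the law of $V$ and the noise is $N(0,1)$;
- under $\Pi_1$, the effect is $N(0,1/2)$ and the noise has the law of $(\zeta+\varepsilon)/\sqrt2$.

In both, the pilot $z$-score has the law of $V+\zeta$. The future score $Z=S/\sqrt N$ has characteristic functions
$$\phi_0(\omega)=e^{-\omega^2/2}\cos^m\!\Big(\omega\sqrt{\tfrac a{2m}}\Big),\qquad \phi_1(\omega)=e^{-(a+1)\omega^2/4}\cos^N\!\Big(\tfrac\omega{\sqrt{2N}}\Big).$$
Since $\log\cos u=-u^2/2-u^4/12+O(u^6)$,
$$m\big(\phi_1(\omega)-\phi_0(\omega)\big)\to\frac{a^2-1/a}{48}\,\omega^4e^{-(a+2)\omega^2/4}.$$
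The inequality $|\cos u-e^{-u^2/2}|\le u^4$ bounds the left side in modulus by $C_a\omega^4$.

Integrate against the standard normal density and use dominated convergence. The two values of $Ee^{-Z^2/2}$ then differ by at least a positive multiple of $1/m$. Because $e^{-z^2/2}$ has total variation $2$, the same is true of the two positive rates at some threshold. The pilot sums have identical laws, so the result follows. ∎

*Proposition 4.4.2.* We use the polynomial construction of Shamir (1979). Let $q$ be a large prime, and identify $\mathbb F_q^2$ with a set of real numbers. Let $P$ be uniform on the graph of a uniformly random polynomial over $\mathbb F_q$. Its degree is at most $m-1$ under $\Pi_0$ and at most $m$ under $\Pi_1$.

In both cases the values at any $m$ distinct points are independent and uniform, so the pilot laws coincide. Reject unless the future sample lies on the graph of a polynomial of degree at most $m-1$. The positive rate is $0$ under $\Pi_0$ and at least $1-(N^2+1)/q$ under $\Pi_1$. Take $q$ large enough. ∎

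## A.9 Proof of Theorem 5.2.1

When $m\ge\log^2n$ we have $n_*=n$. By (4.2.1), $x^2/2\le I(x)\le x^2/2+x^4/5$. The first inequality gives $mx^2\le\log n$, and hence $mx^4\le1$. The second then gives $mx^2\ge\log n-2/5$. Therefore
$$\psi\le e^{-mx^2/a}\le e^{2/5}n^{-1/a}.\tag{A.9.1}$$
Put $m_0=\lceil\log^2n\rceil+1$. If $m<2m_0$, Theorem 4.1.1 and (A.9.1) finish the proof.

Otherwise set $\ell=\lfloor m/m_0\rfloor$, $m'=\lfloor m/\ell\rfloor-1$ and $N'=\lfloor N/\ell\rfloor$. Then
$$\log^2n\le m'<2m_0,\qquad m'<N'\le a(m'+2).$$
The future sum consists of $N'$ block sums of $\ell$ replicates each, plus a sum $W$ of fewer than $\ell$ replicates. Given $P_j$, the pilot supplies $m'$ such block sums and an independent copy $W_j$ of $W$.

Apply the kernel for $(n,m',N')$ to these block sums, with threshold $t-W_j$. The bounds of §A.4 are uniform in the distribution and the threshold, so they remain valid after conditioning on $W_j$. By (A.9.1), the risk is at most $(N')^Cn^{-m'/N'}$. Finally, $N'\le Ca\log^2n$ and
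$$n^{-m'/N'}\le n^{-1/a}n^{2/m'}\le Cn^{-1/a}.\qquad∎$$
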